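\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Sharp Posterior Contraction Rates for Gaussian Cox Processes with Sequentially Collected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies Bayesian inference on the rate function of a Poisson process on $[0,1]^d$ when earlier data are used to decide where to look next. The sampling rule does not enter the posterior, yet we show that it changes the exponent of the contraction rate. Consider a Mat\'ern Gaussian Cox process with a hyperprior on its smoothness, whose least supported value is $\nu_->1$. For an $\alpha$-smooth truth and total exposure $T$, the posterior contracts at the minimax rate $T^{-\alpha/(2\alpha+d)}$ under every design fixed in advance. We prove, by matching upper and lower bounds, that its worst-case rate over sequential designs is instead $T^{-\rho}$, where
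\[
\rho=\frac{\nu_-}{2\nu_-+d-1}\cdot\frac{2\alpha+d-1}{2\alpha+d}.
\]
Both rates are up to subpolynomial factors. Adaptation to smoothness therefore survives sequential sampling in dimension one and fails in every higher dimension. The posterior can become certain of the roughest available model even when the truth is constant. A polynomial loss also occurs under an ordinary contour-tracking rule. In contrast, a squared exponential prior with a suitable random length scale keeps the minimax rate under every sequential design. All results hold for the sigmoidal, quadratic and exponential link functions.
\end{abstract}

\section{Introduction}

Point patterns are commonly analysed with a non-homogeneous Poisson process (NHPP). A Gaussian Cox process (GCP) makes this analysis Bayesian by writing the rate function $\lambda$ as a transformation of a Gaussian process (GP). \citet{GL} studied GCP posteriors when each realisation is thinned by a known filtering function, which records where and how well the observer looked. They sought bounds of the form
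\begin{equation}
\E_{\lambda_0}\Pi\big(d_n(\lambda,\lambda_0)\geq\epsilon_n\mid X_{1:n}\big)\leq f_n, \label{eq:form}
\end{equation}
where the distance $d_n$ is weighted by the filters, and named sequential sensor placement \citep{G19} as a principal use for them. In that application the filters respond to earlier data, whereas in their theorems the filters are fixed in advance. This paper asks whether the distinction matters.

There are good reasons to expect that it does not. Given the filters and the events, the posterior is the same however the filters were chosen. Moreover, $d_n$ measures error only where the observer looked, so no penalty arises from failing to explore. Nevertheless the distinction does matter, and we determine by how much. Our contributions are
\begin{enumerate}
\item the exact worst-case contraction exponent, over all sequential designs, of a Mat\'ern GCP with a hyperprior on its smoothness;
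\item a proof that the same prior has the minimax exponent under every fixed design, so that the loss, which occurs only for $d\geq2$, is caused by feedback alone;
\item a polynomial loss for a single horizon-free contour-tracking rule and a constant truth; and
\item a finite-sample inequality for general priors, valid for all designs and at all times, which shows that the randomly rescaled squared exponential prior loses nothing.
\end{enumerate}

The explanation is that a hierarchical prior can dispose of overly rough functions in two ways. It can give them exponentially little mass, as the rescaled squared exponential prior does. This works under any design. Alternatively it can give them appreciable mass and rely on the marginal likelihood to penalise their complexity, as a prior on smoothness does. That penalty, the Occam factor, is paid through poor predictions. A rough model pays nothing if it is only asked to predict at places where its posterior mean is correct. When $d\geq2$ those places form hypersurfaces, which are large enough to carry a nonparametric estimation problem of their own.

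We next review related work. Section \ref{sec:model} sets out the model. Section \ref{sec:results} states and proves the theorems, and Section \ref{sec:conc} discusses their scope. The lemmas are proved in the appendices.

\subsection{Related Literature}

Contraction rates for NHPPs were obtained by \citet{BSZ} and, for the sigmoidal GCP, by \citet{KZ}. \citet{GL} treated fixed filters using the theory of \citet{GV}, and \citet{GKR} treat rates driven by covariates. Results for data-dependent exposure have typically required it to be stable. \citet{DRRS} assume that it concentrates around its mean, and \citet{LS} assume allocation probabilities bounded away from zero and one. \citet{Roy} use contraction of fractional GP posteriors to analyse Thompson sampling. Adaptation through a prior on smoothness is well understood for non-sequential data \citep{BG,KSVZ,RS}, and our fixed-design bound follows the same principle of comparing prior masses. We know of no earlier result separating the fixed-design and sequential contraction exponents of one prior.

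Other difficulties with sequential data are known. \citet{Bull} shows that expected improvement with estimated hyperparameters may fail to explore. \citet{LC} show that no algorithm adapts to smoothness in cumulative regret. \citet{Lat} shows that adaptive covariates make pointwise kernel regression harder. The failure found here differs from these: it concerns the places that were observed, and another prior avoids it on the same data. The idea that a Bayesian can settle on actions which do not discriminate between models comes from the literature on incomplete learning \citep{McL,HKZ}. Here learning does not stop. The rough model goes on locating, ever more precisely, contours of a function that is not there.

Our general inequality combines the martingale and information-theoretic approaches of \citet{Walker} and \citet{Zhang} with a version of the robust Poisson tests of \citet{Birge}. The sequential upper bound also needs an overcrowding estimate for level sets. Estimates of this type for smooth stationary fields are given by \citet{Priya}; we prove one for fields of finite smoothness.

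\section{Model}\label{sec:model}

\subsection{Likelihood}

Let $S=[0,1]^d$ and let $\lambda_0$ be a continuous, strictly positive rate function on $S$. In round $i=1,\dots,n$ the observer chooses a filter $\gamma_i:S\to[0,1]$, where $\gamma_i(x)$ is a jointly measurable function of $x$ and the earlier data $X_{1:i-1}$. Given the past, $X_i$ is an NHPP with rate $\gamma_i\lambda_0$. We call such a sequence of rules a \emph{design}. It is \emph{fixed} if the filters do not depend on the data. The \emph{exposure} after $i$ rounds is the measure
\[
\mu_i(dx)=\sum_{j\leq i}\gamma_j(x)\,dx .
\]
A design has \emph{budget} $T\in\mathbb N$ if $\mu_n(S)\leq T$ for all data. Observing all of $S$ in every round gives $T=n$. In general $n$ is unrestricted, and data-dependent stopping is covered by taking later filters to be zero.

For bounded measurable $u\geq0$, put
\[
M_i(u)=\prod_{j\leq i}\prod_{x\in X_j}u(x)\,\exp\Big\{-\int(u-1)\lambda_0\,d\mu_i\Big\}.
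\]
By the formula for the generating functional of a Poisson process, $M_i(u)$ is a non-negative martingale with mean one under every design. The likelihood ratio of $\lambda$ to $\lambda_0$ is $L_i(\lambda)=M_i(\lambda/\lambda_0)$. For a prior $\Pi$ we write
\[
Z_i(A)=\int_AL_i\,d\Pi,\qquad Z_i=\int L_i\,d\Pi,\qquad \Pi(A\mid X_{1:i})=Z_i(A)/Z_i .
\]
Note that $\E_{\lambda_0}Z_i(A)=\Pi(A)$ whenever $A$ does not depend on the data.

\subsection{Prior Models}

We model $\sqrt\lambda=\varphi(g)$, where $\varphi(t)$ is one of
\[
\{\lambda^*/(1+e^{-t})\}^{1/2},\qquad |t|,\qquad e^{t/2}.
\]
These give the sigmoidal GCP \citep{AMM}, here with a fixed ceiling $\lambda^*$, the quadratic GCP \citep{Lloyd}, and the log-Gaussian Cox process \citep{MSW}. We consider two priors on $g$.

Under the \emph{hierarchical Mat\'ern prior}, a smoothness $\nu$ is drawn from a distribution $\pi$, whose support has least point $\nu_->1$ and greatest point $\nu_+<\infty$. Given $\nu$, the field $g$ has the law $\Pi_\nu$ of a centred stationary GP with spectral density $c_\nu(1+|\xi|^2)^{-\nu-d/2}$, where $c_\nu>0$ is continuous in $\nu$. The distribution $\pi$ may be discrete or continuous. We regard $\Pi$ as the joint law of $(\nu,g)$.

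Under the \emph{rescaled squared exponential prior}, $g$ is a centred GP with covariance $e^{-l^2|x-x'|^2}$ and $l^d$ has a Gamma distribution. This is the leading example in \citet{KZ} and \citet{GL}.

The truth is $\lambda_0=\varphi(g_0)^2$ with $g_0\in\F_\alpha$. Here $\F_\alpha$ is the ball of a fixed radius $K_0>1$ in the H\"older space $\mathcal C^\alpha(S)$, with the further restriction $g_0\geq1/K_0$ for the quadratic link. All three links satisfy
\begin{align}
|\varphi(t)-\varphi(t')|&\leq C(1+\varphi(t))|t-t'|\quad\text{for }|t-t'|\leq1,\label{eq:L1}\\
|\varphi(t)-\varphi(g_0(x))|&\geq c\min\{1,|t-g_0(x)|,|t+g_0(x)|\}.\label{eq:L2}
\end{align}

\subsection{Additional Notation}

Define
\[
H_i^2(\lambda,\lambda')=\int(\sqrt\lambda-\sqrt{\lambda'})^2d\mu_i,\qquad d_n(\lambda,\lambda_0)=H_n(\lambda,\lambda_0)/\sqrt T .
\]
We abbreviate $H_i=H_i(\lambda,\lambda_0)$, $d_n=d_n(\lambda,\lambda_0)$ and $D=|\sqrt\lambda-\sqrt{\lambda_0}|$. When $T=n$, the distance $d_n$ dominates the averaged distance $n^{-1}\sum_i\|\sqrt{\lambda\gamma_i}-\sqrt{\lambda_0\gamma_i}\|_2$ of \citet{GL}. Since $1+\varphi(g)\leq C+D$, inequality \eqref{eq:L1} gives a constant $\eta_0>0$ such that
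\begin{equation}
H_i^2(\lambda,\lambda')\leq C\int(g-g')^2d\mu_i+\frac{H_i^2(\lambda,\lambda_0)}{96}\qquad\text{whenever }\|g-g'\|_\infty\leq\eta_0.\label{eq:near}
\end{equation}

Throughout, $T$ is large and $\ell=\log T$. Constants $c,C$ may change from line to line. They depend only on $d$, $\alpha$, $K_0$, the link, the prior and, where it appears, $\epsilon$. We write $a\lessapprox b$ if $a\leq T^{o(1)}b$, with a non-random $o(1)$ depending only on the same quantities. A \emph{scale} is a number $s=2^{-j}\in[1/T,1]$, and $\D_s$ is the partition of $S$ into dyadic cubes of side $s$. There are $O(\ell)$ scales.

Fix an integer $m>\nu_++d/2$ and a compactly supported orthogonal wavelet basis of class $\mathcal C^{m+1}$ on $\mathbb R^d$. Let $\psi_{jk}$, $j\geq0$, be the $O(2^{jd})$ basis functions of level $j$ whose supports meet $S$, scaled to have supremum norm one. Scaling functions are included in level zero. Put
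\[
f_{\nu,\theta}=\sum_{j,k}2^{-j\nu}\theta_{jk}\psi_{jk}.
\]
The reproducing kernel Hilbert space (RKHS) of $\Pi_\nu$ consists of the restrictions to $S$ of the Sobolev space of order $\nu+d/2$ \citep{VZ11}. By the wavelet characterisation of that space \citep{Meyer}, the RKHS norm satisfies
\begin{equation}
\|h\|_\nu\asymp\inf\{\|\theta\|_{2}:h=f_{\nu,\theta}\text{ on }S\}.\label{eq:rkhs}
\end{equation}
The constants are uniform in $\nu\in[\nu_-,\nu_+]$, by interpolation between the endpoints.

\section{Posterior Contraction Results}\label{sec:results}

Our first two theorems identify the worst-case rate of the hierarchical Mat\'ern prior. Set
\begin{equation}
\rho=\frac{\nu_-}{2\nu_-+d-1}\cdot\frac{2\alpha+d-1}{2\alpha+d}.\label{eq:rho}
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\Pi$ be the hierarchical Mat\'ern prior, let $\alpha$ lie in the support of $\pi$, and let $\epsilon>0$. The following hold for all sufficiently large $T$ and all $g_0\in\F_\alpha$.

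(a) For every fixed design with budget $T$,
\[
\E_{\lambda_0}\Pi\big(d_n\geq T^{-\frac{\alpha}{2\alpha+d}+\epsilon}\mid X_{1:n}\big)\leq\exp\big(-T^{\frac d{2\alpha+d}}\big).
\]

(b) For every design with budget $T$,
\[
\E_{\lambda_0}\Pi\big(d_n\geq T^{-\rho+\epsilon}\mid X_{1:n}\big)\leq\exp\big(-T^{\frac d{2\alpha+d}}\big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
In the setting of Theorem \ref{thm:upper}, suppose that $d\geq2$ and $\alpha>\nu_-$. For each large $T$ there are a design with budget $T$ and a function $g_0\in\F_\alpha$ such that, as $T\to\infty$,
\[
\E_{\lambda_0}\Pi\big(d_n\geq T^{-\rho-\epsilon}\text{ and }\nu<\nu_-+\epsilon\mid X_{1:n}\big)\to1 .
\]
If $\alpha=\nu_+$, one may take $g_0\equiv1$.
\end{theorem}

If $d=1$ or $\alpha=\nu_-$, then $\rho=\alpha/(2\alpha+d)$. This is the minimax exponent under full observation \citep{Kut}, and so cannot be improved. In every other case $\rho$ is strictly smaller, and Theorem \ref{thm:lower} shows it to be sharp. For example, take $d=2$, $\nu_-=3/2$ and $\alpha=4$. The rate is $T^{-2/5}$ for fixed designs and $T^{-27/80}$ for sequential ones. As $\alpha$ grows, the first exponent tends to $1/2$ while the second stays below $3/8$.

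The filters produced in Theorem \ref{thm:lower} are harmless in themselves. If they were recorded and reused to collect fresh data, Theorem \ref{thm:upper}(a) would apply. Nor does empirical Bayes help. If $\pi$ has finite support, Theorem \ref{thm:lower} with small $\epsilon$ shows that the marginal likelihood is maximised at $\nu_-$ with probability tending to one, and the plug-in posterior obeys the same lower bound.

Informally, \eqref{eq:rho} arises as follows. Put $r=T^{-1/(2\alpha+d)}$. Learning the truth costs the correct model about $r^{-d}$ in log marginal likelihood. For the same price, a field of smoothness $\nu_-$ can be made to cross $g_0$ along $1/r$ parallel hypersurfaces, and sampling along them costs it nothing more. Each hypersurface receives exposure $Tr$ and has dimension $d-1$. The error along it is therefore $(Tr)^{-\nu_-/(2\nu_-+d-1)}=T^{-\rho}$.

The design in Theorem \ref{thm:lower} is built for a given $T$ and $g_0$. The effect also appears under a simple rule for delineating the region where the rate exceeds a background level $\bar\lambda$, a standard goal of sequential design \citep{RBM}. The \emph{contour-tracking design} observes all of $S$ for $n_0$ rounds. In round $i>n_0$ it considers each line parallel to the first axis on which the current posterior mean of $\lambda$ takes the value $\bar\lambda$. On that line it observes an interval of length $w_i=w_0i^{-2/3}$, centred at the first such point and shifted into $[0,1]$ if necessary. Its first $n$ rounds have budget $T=\lceil n_0+\sum_{n_0<i\leq n}w_i\rceil\asymp n^{1/3}$.

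\begin{theorem}\label{thm:contour}
Let $\Pi$ be the hierarchical Mat\'ern prior, let $d\geq2$, and let $\lambda_0\equiv\bar\lambda$ be a positive value of $\varphi^2$. For every $\epsilon>0$ there are $n_0$ and $w_0\in(0,1]$ such that the contour-tracking design satisfies
\[
\liminf_{n\to\infty}\E_{\lambda_0}\Pi\big(d_n\geq T^{-\frac{\nu_-}{2\nu_-+d-1}-\epsilon}\mid X_{1:n}\big)>0 .
\]
\end{theorem}

For this truth every fixed design attains the exponent $\nu_+/(2\nu_++d)$. Contour tracking is thus polynomially worse as soon as $\nu_+>\nu_-d/(d-1)$. Our next result shows that these losses belong to the prior, and are not forced by the data.

\begin{theorem}\label{thm:se}
Let $\Pi$ be the rescaled squared exponential prior, and let $g_0\in\F_\alpha$ for some $\alpha>0$. For every $\epsilon>0$ and all sufficiently large $T$, the bound of Theorem \ref{thm:upper}(a) holds for every design with budget $T$, fixed or not.
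\end{theorem}

\subsection{Contraction under general priors and sequential designs}

The proofs rest on two inequalities that hold at all times. They replace the usual testing argument, and involve only the exposure that was actually realised.

\begin{theorem}\label{thm:general}
Let $\Pi$ and $\Pi'$ be probability measures on the non-negative continuous functions on $S$, and let $\delta>0$. Under any design, with probability at least $1-2\delta$,
\begin{equation}
\int L_i(\lambda)\,e^{H_i^2(\lambda,\lambda_0)/8}\Big(\int e^{-3H_i^2(\lambda,\lambda')}\Pi'(d\lambda')\Big)^2\Pi(d\lambda)\leq\delta^{-2}\quad\text{for all }i.\label{eq:num}
\end{equation}
With probability at least $1-\delta$,
\begin{equation}
Z_i\geq\delta^2\Big(\int_{\{\lambda\geq\lambda_0/4\}}e^{-2H_i^2(\lambda,\lambda_0)}\Pi(d\lambda)\Big)^3\quad\text{for all }i.\label{eq:den}
\end{equation}
\end{theorem}

The integral in \eqref{eq:den} plays the part of a prior mass condition. The inner integral in \eqref{eq:num} plays the part of an entropy condition, with $\Pi'$ as a weighted net. We prove Theorem \ref{thm:general} in Section \ref{sec:general}.

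\subsection{Proof of Theorem \ref{thm:upper}: Upper bounds for the Mat\'ern prior}

Put $B=T^{d/(2\alpha+d)}$. Since $\alpha$ and $\nu_-$ lie in the support of $\pi$, there is a sequence $\eta_T\to0$ such that the $\eta_T$-neighbourhood of each has $\pi$-mass at least $1/T$.

\subsubsection{Prior Mass Condition}

\begin{lemma}\label{lem:mass}
For every scale $r$, every $\nu\in[\nu_-,\nu_+]$ and every $h$ in the RKHS of $\Pi_\nu$,
\[
-\log\Pi_\nu\big(\|g-h\|_\infty+r\|\nabla(g-h)\|_\infty\leq r^\nu/10\big)\lessapprox\|h\|_\nu^2+r^{-d}.
\]
\end{lemma}

Take $r\asymp T^{-1/(2\alpha+d)}$. Extend $g_0$ to a H\"older function on $\mathbb R^d$ and let $h$ be its wavelet expansion over the levels with $2^{-j}\geq r$. The coefficients are $O(2^{-j\alpha})$. Hence $\|g_0-h\|_\infty\leq Cr^\alpha$, and $\|h\|_\nu^2\leq Cr^{-d-2\eta_T}$ when $|\nu-\alpha|\leq\eta_T$. By Lemma \ref{lem:mass}, the set $\{\|g-g_0\|_\infty\leq Cr^{\alpha-\eta_T}\}$ has prior mass at least $\exp(-T^{o(1)}B)$. On this set $\lambda\geq\lambda_0/4$ and $H_n^2\lessapprox B$, whatever the design. By \eqref{eq:den} there is a non-random $b$, with $2B\leq b\lessapprox B$, such that
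\begin{equation}
P_{\lambda_0}\big(Z_n<e^{2B-b}\big)\leq e^{-2B}.\label{eq:evidence}
\end{equation}

\subsubsection{Definition of Sieves}

For $b\geq1$ and a large constant $C_1$, fixed in Appendix \ref{app:tools}, let
\[
\G_b=\big\{(\nu,g):g=f_{\nu,\theta}+f_{\nu,\theta'},\ |\theta_{jk}|\leq C_1\sqrt{j+1}\text{ for all }j,k,\ \|\theta'\|_2^2\leq C_1b\big\}.
\]
We measure the roughness of a function on $Q\in\D_s$ by
\[
\Delta_Q(f)=\min_{P}\Big\{\sup_Q|f-P|+s\sup_Q|\nabla(f-P)|\Big\},
\]
where $P$ ranges over the polynomials of degree at most $m$.

\begin{lemma}\label{lem:sieve}
For each $\nu$, the complement of $\G_b$ has $\Pi_\nu$-probability at most $e^{-b}$. If $(\nu,g)\in\G_b$, then $\|g\|_\infty+\|\nabla g\|_\infty\leq C\sqrt b$. Moreover, for every scale $s$ and every $M\geq\ell$, at most $Cb/M^2$ cubes $Q\in\D_s$ have $\Delta_Q(g)>Ms^\nu$.
\end{lemma}

\subsubsection{Entropy Condition}

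The effective number of parameters of $\Pi_\nu$ under an exposure $\mu$ is
\[
\Q_\nu(\mu)=1+\sum_{\text{scales }s}q_s,\qquad q_s=\sum_{Q\in\D_s}\min\{1,\mu(Q)s^{2\nu}\}.
\]
Since $q_s\leq\min\{s^{-d},\mu(S)s^{2\nu}\}$, we have
\begin{equation}
\Q_\nu(\mu)\leq C\big(1+\mu(S)\big)^{d/(2\nu+d)}.\label{eq:Qcrude}
\end{equation}

\begin{lemma}\label{lem:entropy}
Let $b\geq1$. Under any design with budget $T$, with probability at least $1-2e^{-b}$,
\[
Z_i\Big(\G_b\cap\big\{H_i^2>C\big(\ell^2\Q_\nu(\mu_i)+b\big)\big\}\Big)\leq e^{-b}\qquad\text{for all }i\leq n.
\]
\end{lemma}

This settles the values $\nu\geq\alpha$. For smaller $\nu$ we must show that a large value of $\Q_\nu(\mu_n)$ forces a still larger value of $H_n^2$, outside a set of small prior mass.

\subsubsection{Remaining Mass Condition for Fixed Designs}

\begin{lemma}\label{lem:small}
There is a constant $c_1>0$ with the following property. Let $s$ be a scale and let $\bar\mu$ be a probability measure with $\bar\mu(Q)\leq p$ for all $Q\in\D_s$. Then, for every $\nu\in[\nu_-,\nu_+]$,
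\[
\Pi_\nu\big(\bar\mu\{D\leq c_1s^\nu\}\geq1/2\big)\leq2^d\exp(-2^{-d-2}/p).
\]
\end{lemma}

Let $\mu_n$ be non-random and let $L\asymp\ell^2$ be a power of two. Consider a scale with $q_s\geq2^{d+2}L^db$. Since $q_s\leq s^{-d}$, the number $Ls$ is also a scale. On each $Q\in\D_s$, multiply $\mu_n$ by a constant so that its mass becomes $\min\{\mu_n(Q),s^{-2\nu}\}$. The resulting measure is dominated by $\mu_n$ and has total mass $q_ss^{-2\nu}$. Each cube of $\D_{Ls}$ carries at most a fraction $L^d/q_s$ of it. By Lemma \ref{lem:small} at scale $Ls$, outside a set of $\Pi_\nu$-probability $2^de^{-b}$,
\[
H_n^2\geq\tfrac12c_1^2(Ls)^{2\nu}q_ss^{-2\nu}\geq c\ell^4q_s .
\]
Sum over scales and integrate over $\nu$. Outside a non-random set of prior mass $C\ell e^{-b}$, we obtain
\begin{equation}
\Q_\nu(\mu_n)\leq C\ell^{-3}H_n^2+T^{o(1)}B.\label{eq:fixedQ}
\end{equation}

\subsubsection{Remaining Mass Condition for Sequential Designs}

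The exceptional set above depends on $\mu_n$. For a sequential design we need one set that serves for all exposures, including those concentrated where $\lambda=\lambda_0$. The next lemma limits the number of such places.

\begin{lemma}\label{lem:nodal}
Let $\nu_-\leq\nu\leq\alpha$, $1\leq b\leq T$ and $\sigma\in\{-1,1\}$. Let $N(s)$ be the number of cubes $Q\in\D_s$ with $\inf_Q|g-\sigma g_0|\leq3\ell^2s^\nu$. With $\Pi_\nu$-probability at least $1-C\ell e^{-b}$,
\[
N(s)\lessapprox b^{1/d}s^{1-d}\qquad\text{for all scales }s.
\]
\end{lemma}

Suppose that $\nu\leq\alpha$ and that this conclusion holds for both signs. If $\ell^2s^\nu>1$, then $q_s\leq s^{-d}\leq\ell^{2d}$. Otherwise \eqref{eq:L2} gives $D\geq c\ell^2s^\nu$ on every cube that is counted for neither sign. Such cubes contribute at most $C\ell^{-4}H_n^2$ to $q_s$. With $a=2\nu_-/(2\nu_-+d-1)$, the counted cubes contribute at most
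\[
\min\big\{T^{o(1)}B^{1/d}s^{1-d},\,Ts^{2\nu_-}\big\}\lessapprox\big(B^{1/d}s^{1-d}\big)^a\big(Ts^{2\nu_-}\big)^{1-a}=T^{1-2\rho}.
\]
For $\nu>\alpha$ we use \eqref{eq:Qcrude} and $B\leq T^{1-2\rho}$. Hence, outside a non-random set of prior mass $C\ell e^{-b}$, every exposure of mass at most $T$ satisfies
\begin{equation}
\Q_\nu(\mu_n)\leq C\ell^{-3}H_n^2+T^{1-2\rho+o(1)}.\label{eq:seqQ}
\end{equation}

\subsubsection{Concluding the Proof}

Discard the complement of $\G_b$, the set in Lemma \ref{lem:entropy}, and the exceptional set for \eqref{eq:fixedQ} or \eqref{eq:seqQ}. By \eqref{eq:evidence}, their total expected posterior mass is at most
\[
e^{-2B}+2e^{-b}+e^{b-2B}\,C\ell e^{-b}\leq e^{-B}.
\]
On what remains, $H_n^2\leq C(\ell^2\Q_\nu(\mu_n)+b)$. Substitute \eqref{eq:fixedQ} or \eqref{eq:seqQ} and absorb the term $C\ell^{-1}H_n^2$ into the left side. This gives $H_n^2\lessapprox B$ in case (a) and $H_n^2\lessapprox T^{1-2\rho}$ in case (b). $\square$

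\subsection{Proof of Theorem \ref{thm:lower}: The matching lower bound}

We use two further lemmas. The first says that sampling where the posterior mean is correct freezes the marginal likelihood.

\begin{lemma}\label{lem:freeze}
Suppose that $\lambda_0$ does not depend on $x_1$. Let $\tilde\Pi$ be a prior with marginal likelihood ratios $\tilde Z_i$ and posterior means $\hat\lambda_i$, such that
\[
\Lambda=\int\big(\|\lambda\|_\infty^2+\|\lambda_0\|_\infty^2+\|\partial_1\lambda\|_\infty\big)d\tilde\Pi<\infty .
\]
For $n_0<i\leq n$, suppose that $\int\gamma_i\leq w_i$, where $w_i$ is non-random. Suppose also that each point with $\gamma_i>0$ is within distance $w_i$, along the first axis, of a point where $\hat\lambda_{i-1}=\lambda_0$. Then
\[
\E_{\lambda_0}|\tilde Z_n-\tilde Z_{n_0}|\leq2\Lambda\sum_{n_0<i\leq n}w_i^2 .
\]
\end{lemma}

The second converts small prior mass into small marginal likelihood, even for sets that depend on the data.

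\begin{lemma}\label{lem:change}
Under any design with budget $T$, with probability $1-O(1/T)$, the following holds for all $i\leq n$, all $0\leq R\leq T$ and all measurable $A\subset\G_T\cap\{H_i^2\leq R\}$:
\[
Z_i(A)\leq T\,e^{CR}\,\Pi(A)^{1/(1+\ell)}.
\]
\end{lemma}

\subsubsection{Definition of the Design}

Let $0<\epsilon\leq\min\{1,\alpha-\nu_-\}$. We shall obtain a radius whose exponent tends to $\rho$ as $\epsilon\to0$, which suffices. Put $\bar\nu=\nu_-+\epsilon$ and $\kappa=\epsilon/(d+2)$. Choose a scale $r$ and a truth by
\[
T\asymp r^{-(2\alpha+4\epsilon+d)},\qquad g_0(x)=1+c_0r^\alpha\cos(2\pi x_2/r).
\]
Here $c_0>0$ is small enough that $g_0\in\F_\alpha$. If $\alpha=\nu_+$ we take $c_0=0$ instead. Let $h=g_0+r^{\nu_-}\cos(\pi x_1/r)$ and
\[
E=\big\{(\nu,g):\nu\leq\nu_-+\eta_T,\ \|g-h\|_\infty+r\|\nabla(g-h)\|_\infty\leq r^{\nu_-}/10\big\}.
\]
Multiplying $h$ by a fixed smooth cutoff shows that $\|h\|_\nu^2\leq Cr^{-d-2\eta_T}$ for these $\nu$. By Lemma \ref{lem:mass},
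\[
b:=\ell+\log(1/\Pi(E))\lessapprox r^{-d}.
\]

A \emph{fibre} is a segment $[kr,(k+1)r]\times\{y\}$, with $k\in\{0,\dots,1/r-1\}$ and $y\in[0,1]^{d-1}$. Let $(\nu,g)\in E$. On a fibre, $(g-g_0)/r^{\nu_-}$ is a function of $t=x_1/r$. It differs from $\cos\pi t$ by a function which, together with its derivative, is bounded by $1/10$. It therefore has a single zero on the fibre, at $x_1=z$ say, and modulus at least $c|x_1-z|/r$. At the two ends of the middle third it has opposite signs, which do not depend on $g$. Since $\varphi'$ is positive near $1$, the function $\lambda-\lambda_0$ has the same signs, and on the fibre
\begin{equation}
D(x)\geq c\,r^{\nu_--1}|x_1-z|.\label{eq:slope}
\end{equation}

Let $\hat\lambda_i$ be the posterior mean under $\tilde\Pi=\Pi(\cdot\mid E)$. By the intermediate value theorem, $\hat\lambda_{i-1}=\lambda_0$ somewhere in the middle third of every fibre. In round $i$ we observe, on every fibre, the interval of length $wr$ centred at the first such point. We take $w=T^{-2}$ and $n=T^3$, so that $\mu_i(S)=iw$ and the budget is $T$. The normalised exposure $\bar\mu_i=\mu_i/\mu_i(S)$ picks a fibre uniformly at random and then a point in its middle half. In particular,
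\begin{equation}
\bar\mu_i(Q)\leq rs^{d-1}\qquad\text{for }Q\in\D_s,\ s\leq r.\label{eq:spread}
\end{equation}
Lemma \ref{lem:freeze} applies with $n_0=0$ and $\Lambda\leq C$, and gives
\begin{equation}
\E_{\lambda_0}\big|Z_n(E)/\Pi(E)-1\big|\leq C/T.\label{eq:frozen}
\end{equation}

Call a set $A$, which may depend on the data, \emph{negligible} if $Z_n(A)/\Pi(E)\to0$ in probability. By \eqref{eq:frozen}, the posterior mass of a negligible set tends to zero. If $A$ is determined by $X_{1:i}$, then $\E_{\lambda_0}[Z_n(A)\mid X_{1:i}]=Z_i(A)$. For such a set it is therefore enough to show that $Z_i(A)/\Pi(E)\to0$ in probability.

The remaining difficulty is that $\Pi(E)$ is very small, so smoother fields might still dominate the posterior. We show that the design has essentially fixed its position before the data can tell those fields apart. For them it behaves as a fixed design.

\subsubsection{The Design Settles Early}

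Choose $n_1\leq n$ with $\mu_{n_1}(S)\asymp r^{-(2\nu_-+\epsilon+d)}$. By Lemmas \ref{lem:sieve} and \ref{lem:entropy} and \eqref{eq:Qcrude}, the complement of
\[
\K=\Big\{(\nu,g)\in\G_b:H_i^2\leq C\big(\ell^2\mu_i(S)^{d/(2\nu+d)}+b\big)\text{ for }i=n_1\text{ and }i=n\Big\}
\]
is negligible. Put $\beta=\min\{\nu,\alpha+\epsilon\}$. Substituting the two total exposures, and using $t/(2t+d)\geq1/(d+2)$ for $t\geq1$, we find that on $\K$
\begin{align}
\int D^2d\bar\mu_n&\lessapprox r^{2\beta+2\kappa},\label{eq:late}\\
\int D^2d\bar\mu_{n_1}&\lessapprox r^{2\nu_-+2\kappa},\label{eq:early}\\
H_{n_1}^2&\lessapprox r^{-d}\qquad\text{if }\nu\geq\bar\nu.\label{eq:earlysmooth}
\end{align}

By \eqref{eq:frozen}, the set $E\cap\K$ is non-empty with probability tending to one. We work on this event. Choose an element of $E\cap\K$, and let $z$ denote its zero on each fibre. Since $\beta\geq\nu_-$, the bounds \eqref{eq:slope}, \eqref{eq:late} and \eqref{eq:early} give $\int|x_1-z|^2d\bar\mu_i\lessapprox r^{2+2\kappa}$ for both $i=n_1$ and $i=n$.

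Now draw a uniform fibre. On it, draw points $x$ and $x'$ independently from the conditional distributions of $\bar\mu_n$ and $\bar\mu_{n_1}$. The law $\Gamma$ of $(x,x')$ is a coupling of $\bar\mu_n$ and $\bar\mu_{n_1}$, and the triangle inequality gives
\begin{equation}
\int|x-x'|^2d\Gamma\lessapprox r^{2+2\kappa}.\label{eq:coupling}
\end{equation}
This is a property of the realised exposures alone.

\subsubsection{Excluding Smoother Fields}

Fix any $(\nu,g)\in\K$ with $\nu\geq\bar\nu$. Let $\omega^2=T^{o(1)}r^{2\beta+2\kappa}$ be the bound in \eqref{eq:late}. Put $M=\ell(1+br^d)^{1/2}=T^{o(1)}$, and let $K\geq2m+1$ be a fixed power of two.

A \emph{block} is a union of $K$ consecutive fibres that crosses a cube $Q\in\D_{Kr}$. Call it \emph{good} if $\Delta_Q(g)\leq M(Kr)^\nu$ and each of its fibres has a point in its middle half where $D\leq\ell\omega$. By Lemma \ref{lem:sieve} and Markov's inequality, all but a fraction $O(\ell^{-2})$ of the blocks are good.

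Consider a good block, and let $P$ be the polynomial attaining $\Delta_Q(g)$. By \eqref{eq:L2} there is a sign $\sigma$ such that $|g-\sigma g_0|\leq C\ell\omega$ at $m+1$ of the $K$ points. These points are at least $r/2$ apart. Along the block $g_0$ is constant, so $P-\sigma g_0$ is a polynomial of degree at most $m$ in $x_1$. Lagrange interpolation at the $m+1$ points gives, on the whole block,
\begin{equation}
|P-\sigma g_0|+|g-\sigma g_0|+r|\partial_1g|\leq C(\ell\omega+Mr^\nu)\lessapprox r^\beta.\label{eq:block}
\end{equation}

\emph{The case $\nu>\alpha+\epsilon$.} This case arises only if $\alpha<\nu_+$, so $c_0>0$. Some cube has at least half of its blocks good. By \eqref{eq:block}, for one sign $\sigma$ we have $|P-\sigma g_0|=o(r^\alpha)$ on a quarter of that cube. After rescaling, a polynomial of degree at most $m$ is within $o(1)$ of $\cos2\pi x_2$ on a quarter of $[0,K]^d$.

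This is impossible for large $T$. Otherwise there would be a sequence of such polynomials. They would be bounded on $[0,K]^d$ by the Remez inequality \citep{BrG}, which bounds a polynomial of fixed degree on a cube by a constant times its supremum on any subset of fixed positive measure. A subsequential limit would then agree with $\cos2\pi x_2$ on a set of positive measure, and hence everywhere by analyticity. So $\K$ contains no such $\nu$.

\emph{The case $\bar\nu\leq\nu\leq\alpha+\epsilon$.} Here $\beta=\nu$. With $\Gamma$-probability $1-o(1)$, the points $x$ and $x'$ lie in a good block, $D(x)\leq\ell\omega$, and $|x-x'|\lessapprox r^{1+\kappa}$. The last claim follows from \eqref{eq:coupling}. Then \eqref{eq:L1} and the derivative bound in \eqref{eq:block} give $D(x')\lessapprox r^{\nu+\kappa}$.

Take a scale $s\asymp r^{1+\kappa/(2\alpha+2)}$, so that $s^\nu\geq cr^{\nu+\kappa/2}$. With $R=T^{o(1)}r^{-d}$ the bound in \eqref{eq:earlysmooth}, we have shown that $(\nu,g)$ belongs to
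\[
A_1=\big\{(\nu,g)\in\G_b:H_{n_1}^2\leq R,\ \bar\mu_{n_1}\{D\leq c_1s^\nu\}\geq1/2\big\}.
\]
This set is determined by $X_{1:n_1}$. Since $d\geq2$, Lemma \ref{lem:small} and \eqref{eq:spread} give
\[
\Pi(A_1)\leq C\exp(-c\,r^{-1}s^{1-d})\leq C\exp(-T^{c}r^{-d}).
\]
Both $R$ and $\log(1/\Pi(E))$ are $\lessapprox r^{-d}$. Lemma \ref{lem:change} at time $n_1$ therefore shows that $A_1$ is negligible. Together, the two cases prove that $\{\nu\geq\bar\nu\}$ is negligible.

\subsubsection{Concluding the Proof}\label{sec:rough}

Take a scale $s\asymp(Tr)^{-1/(2\bar\nu+d-1)}$ and put $N=r^{-1}s^{1-d}\asymp Ts^{2\bar\nu}$. Let
\[
A_2=\big\{(\nu,g)\in\G_T:\nu<\bar\nu,\ H_n^2\leq NT^{-\epsilon}\big\}.
\]
On $A_2$, Markov's inequality gives $\bar\mu_n\{D>c_1s^\nu\}\leq CT^{-\epsilon}$. Thus $\Pi(A_2)\leq Ce^{-cN}$, by Lemma \ref{lem:small} and \eqref{eq:spread}. By Lemma \ref{lem:change}, with probability tending to one,
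\begin{equation}
Z_n(A_2)\leq\exp(-cN/\ell).\label{eq:rough}
\end{equation}
Since $\bar\nu\leq\alpha$, we have $s\leq r^{1+c}$ and so $N\geq T^{c}r^{-d}$. Hence $A_2$ is negligible. The posterior therefore concentrates on the set where $\nu<\bar\nu$ and
\[
d_n\geq c\,T^{-\epsilon/2}(Tr)^{-\bar\nu/(2\bar\nu+d-1)}.
\]
Here $Tr\asymp T^{1-1/(2\alpha+4\epsilon+d)}$, so the exponent of this radius tends to $\rho$ as $\epsilon\to0$. $\square$

\subsection{Proof of Theorem \ref{thm:contour}: Contour tracking}

As before, it suffices to obtain an exponent that tends to the stated one as $\epsilon\to0$. Let $\mathbb P$ be the joint law under which $(\nu,g)\sim\Pi$ and the data are generated from $\lambda$. Put
\[
V=\min\Big\{\min_{x_1=0}\lambda-\bar\lambda,\ \bar\lambda-\max_{x_1=1}\lambda\Big\},\qquad V_i=\E_{\mathbb P}[V\mid X_{1:i}].
\]
By Lemma \ref{lem:sieve}, $\|g\|_\infty+\|\nabla g\|_\infty$ has Gaussian tails. So $V$ is integrable, and $\Lambda$ in Lemma \ref{lem:freeze} is finite for $\tilde\Pi=\Pi$. Each $\Pi_\nu$ has full support in the continuous functions. Hence, for some $v>0$, the set $E=\{V>v,\ \nu<\nu_-+\epsilon\}$ has prior mass $p>0$.

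An infinite sequence of full observations determines $\lambda$. By martingale convergence we may therefore choose $n_0$ with $\E_{\mathbb P}|V-V_{n_0}|\leq pv/8$. The inequalities of Markov and Doob then give, for any continuation of the design,
\[
\mathbb P\Big(\sup_{i\geq n_0}|V_i-V|\geq v\Big)\leq p/2 .
\]
Let $G_n$ be the event that $V_i>0$ for $n_0\leq i<n$. Then
\[
\E_{\lambda_0}\big[Z_n1_{G_n}\Pi(E\mid X_{1:n})\big]=\mathbb P(G_n\cap E)\geq p/2 .
\]
By Lemma \ref{lem:freeze}, a small $w_0$ ensures that $\E_{\lambda_0}|Z_n-Z_{n_0}|\leq p/8$ for all $n\geq n_0$. Choose $K$ with $\E_{\lambda_0}(Z_{n_0}-K)^+\leq p/8$. It follows that
\begin{equation}
\E_{\lambda_0}\big[\min\{Z_n,K\}1_{G_n}\Pi(E\mid X_{1:n})\big]\geq p/4.\label{eq:contour}
\end{equation}

On $G_n$, in every round after the first $n_0$, the posterior mean crosses $\bar\lambda$ on every line parallel to the first axis. So $\mu_n(S)\asymp T$, and \eqref{eq:spread} holds with $r=1$. The derivation of \eqref{eq:rough} used nothing else about the design. Take $r=1$ in Section \ref{sec:rough}, and recall that $\E_{\lambda_0}Z_n(\G_T^c)\leq e^{-T}$. We obtain
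\[
1_{G_n}Z_n\big(E\cap\{H_n^2\leq NT^{-\epsilon}\}\big)\to0\quad\text{in probability}.
\]
By bounded convergence, this part of $E$ contributes $o(1)$ to \eqref{eq:contour}. Hence
\[
\liminf_n\E_{\lambda_0}\Pi(H_n^2>NT^{-\epsilon}\mid X_{1:n})\geq p/(4K).
\]
Since $N/T\asymp T^{-2\bar\nu/(2\bar\nu+d-1)}$ with $\bar\nu=\nu_-+\epsilon$, the theorem follows. $\square$

\subsection{Proof of Theorem \ref{thm:se}: The squared exponential prior}

Theorem 3.1 of \citet{VZ09} provides sets $S_N$ and sequences $a_N\leq\bar a_N$ with the following properties for large $N$. Each sequence is a constant times $N^{-\alpha/(2\alpha+d)}$ times a positive power of $\log N$. Further,
\[
\Pi(\|g-g_0\|_\infty\leq a_N)\geq e^{-Na_N^2},\qquad\Pi(g\notin S_N)\leq e^{-4Na_N^2},
\]
and $S_N$ has an $\bar a_N$-net in the supremum norm with at most $e^{N\bar a_N^2}$ elements.

Take $\delta=e^{-2Ta_T^2}$ and $N=\lceil T\ell\rceil$, and let $\Pi'$ be uniform on the rate functions given by this net. By Theorem \ref{thm:general} and \eqref{eq:near}, with probability at least $1-3\delta$,
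\[
Z_n\geq e^{-CTa_T^2}\qquad\text{and}\qquad\int_{S_N}L_ne^{H_n^2/16}d\Pi\leq e^{CN\bar a_N^2}.
\]
Also $\E_{\lambda_0}Z_n(S_N^c)\leq e^{-4Na_N^2}$, and $Na_N^2/(Ta_T^2)\to\infty$. For a large constant $C'$, the expected posterior mass of $\{H_n^2>C'N\bar a_N^2\}$ is therefore at most $5\delta$. Finally, $N\bar a_N^2\lessapprox T^{d/(2\alpha+d)}$. $\square$

\subsection{Proof of Theorem \ref{thm:general}: Generic contraction under sequential designs}\label{sec:general}

In this proof write $a=\sqrt\lambda$, $b=\sqrt{\lambda'}$ and $c=\sqrt{\lambda_0}$. Factor $\lambda/\lambda_0=uv$ with $u=(b+c)/(2c)$, noting that $u$ does not depend on $\lambda$. From the definition of $M_i$,
\[
L_i(\lambda)=M_i(u)M_i(v)\exp\int(u-1)(c^2-a^2/u)\,d\mu_i .
\]
With $t=a-b$, the integrand equals
\begin{align*}
-\frac{(b-c)^2(2b+c)}{2(b+c)}-\frac{(b-c)t(2b+t)}{b+c}
&\leq-\tfrac12(b-c)^2+2|b-c||t|+t^2\\
&\leq-\tfrac14(b-c)^2+5t^2\leq-\tfrac18(a-c)^2+6t^2 .
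\end{align*}
Hence
\[
L_i(\lambda)^{1/2}e^{H_i^2(\lambda,\lambda_0)/16}e^{-3H_i^2(\lambda,\lambda')}\leq M_i(u)^{1/2}M_i(v)^{1/2}.
\]
Integrate over $\lambda'$, apply the Cauchy--Schwarz inequality, square, and integrate over $\lambda$. The left side of \eqref{eq:num} is then at most
\[
\int M_i(u)\,d\Pi'\ \cdot\ \iint M_i(v)\,d\Pi'\,d\Pi .
\]
Each factor is a non-negative martingale with mean one. By Ville's maximal inequality, each stays below $1/\delta$ at all times with probability at least $1-\delta$. This proves \eqref{eq:num}.

If $a\geq c/2$ everywhere, then
\[
L_i(\lambda)^{-1/2}=M_i(c/a)\exp\int\frac{(a-c)^2(a+2c)}{2a}\,d\mu_i\leq M_i(c/a)\,e^{5H_i^2/2}.
\]
So $e^{-2H_i^2}\leq L_i^{1/3}M_i(c/a)^{2/3}$. Integrate over $\{\lambda\geq\lambda_0/4\}$ and apply H\"older's inequality. Ville's inequality for the mixture of the $M_i(c/a)$ then gives \eqref{eq:den}. $\square$

\section{Conclusion}\label{sec:conc}

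A bound of the form \eqref{eq:form} can hold for every fixed sequence of filters and still fail, by a power of the sampling effort, once the filters respond to the data. For a Mat\'ern GCP that learns its smoothness, the worst-case loss is given by \eqref{eq:rho}. It is governed by the level sets of the roughest fields in the prior, and vanishes in one dimension, where those sets are finite. The link function has no effect on any of our exponents. What matters is how the prior controls complexity. The randomly rescaled squared exponential prior does so through its own tails, and its guarantee holds under any sequential sampling scheme.

Our rates are sharp up to factors $T^{o(1)}$, and concern the posterior distribution rather than its mean. We have not treated $\nu_-\leq1$. For $\nu_-<1$ the level sets are fractal, and we do not know how much of them a design can explore without cost. It also remains to decide which other common rules, Thompson sampling among them, incur the loss that contour tracking does.

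\appendix

\section{Gaussian tools}\label{app:tools}

Let $\xi_{jk}$ be independent standard normal variables. By \eqref{eq:rkhs}, the covariance of $\Pi_\nu$ is dominated by that of $f_{\nu,C_0\xi}$ for some constant $C_0$. By Anderson's inequality, every closed, convex, symmetric set has at least as much mass under $\Pi_\nu$ as under the law of $f_{\nu,C_0\xi}$.

Choose $C_1\geq1$ so large that two conditions hold. First, $C_0|\xi_{jk}|\leq C_1\sqrt{j+1}$ for all $j,k$ with probability at least $1/2$; a union bound shows that this is possible. Second, every $h$ with $\|h\|_\nu^2\leq2b$ equals $f_{\nu,\theta'}$ for some $\theta'$ with $\|\theta'\|_2^2\leq C_1b$.

For a finite index set $\I$ and $0<\tau\leq1$, let $\B_\nu(\I,\tau)$ consist of the $f_{\nu,\theta}$ with $|\theta_{jk}|\leq\tau$ on $\I$ and $|\theta_{jk}|\leq C_1\sqrt{j+1}$ elsewhere. This set is compact, convex and symmetric. The comparison above and the Cameron--Martin bound for shifts of symmetric sets give
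\begin{equation}
\Pi_\nu\big(h+\B_\nu(\I,\tau)\big)\geq\tfrac12(c\tau)^{\#\I}e^{-\|h\|_\nu^2/2}.\label{eq:box}
\end{equation}

We also need to extract independent local randomness from $g$. Split $\D_s$ into $2^d$ \emph{classes} according to the parities of the coordinates of the cubes. Fix a smooth function $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1/2,3/2)^d$. Let $\chi_Q$ be its copy adapted to $Q$. Within one class the $\chi_Q$ have disjoint supports. Computing Sobolev norms of integer order and interpolating gives
\[
\Big\|s^\nu\sum_Qa_Q\chi_Q\Big\|_\nu^2\leq C\sum_Qa_Q^2 .
\]
So, for a constant $c_2\in(0,1]$, the covariance of $\Pi_\nu$ dominates that of $c_2s^\nu\sum_Q\xi_Q\chi_Q$, where the $\xi_Q$ are independent standard normals. For any one class we may therefore realise $g\sim\Pi_\nu$ so that
\begin{equation}
g=v+c_2s^\nu\xi_Q\quad\text{on each cube $Q$ of the class},\label{eq:split}
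\end{equation}
where the field $v$ is independent of the $\xi_Q$.

Finally, independent variables $Y_Q\in[0,p]$ satisfy $\E e^{Y_Q/p}\leq e^{2\E Y_Q/p}$. Hence
\begin{equation}
P\Big(\sum Y_Q\geq2\sum\E Y_Q+px\Big)\leq e^{-x}.\label{eq:chernoff}
\end{equation}

\section{Proof of Lemma \ref{lem:mass}}

Choose $J$ with $2^{-J}\asymp r\ell^{-1/(\nu_--1)}$. Let $\I$ consist of all indices with $j\leq J$, and let $\tau=r^\nu/\ell$. Every $f\in\B_\nu(\I,\tau)$ satisfies
\[
\|f\|_\infty+r\|\nabla f\|_\infty\leq C\tau+Cr\sum_{j>J}\sqrt{j+1}\,2^{-j(\nu-1)}\leq Cr^\nu\ell^{-1/2}\leq r^\nu/10 .
\]
Since $\#\I\lessapprox r^{-d}$ and $\log(1/\tau)\leq C\ell$, the claim follows from \eqref{eq:box}. $\square$

\section{Proof of Lemma \ref{lem:sieve}}

The set $\B_\nu(\emptyset,1)$ has $\Pi_\nu$-mass at least $1/2$. By the Gaussian isoperimetric inequality \citep{Borell}, its enlargement by the RKHS ball of radius $\sqrt{2b}$ has mass at least $1-e^{-b}$. This proves the first claim. The second follows from $\sum_j2^{-j(\nu-1)}(\sqrt{j+1}+\sqrt b)\leq C\sqrt b$.

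For the third, let $s=2^{-J}$. Let $\theta_j(Q)$ be the largest $|\theta_{jk}|$ among the level $j$ wavelets whose supports meet $Q$. Approximate the levels $j\leq J$ by Taylor polynomials and the remaining levels by zero. This gives
\[
\Delta_Q(f_{\nu,\theta})\leq Cs^\nu\Big(\sum_{j\leq J}2^{-(J-j)(m+1-\nu)}\theta_j(Q)+\sum_{j>J}2^{-(j-J)(\nu-1)}\theta_j(Q)\Big).
\]
For the first component of $g$, the right side is at most $C\sqrt\ell\,s^\nu\leq Ms^\nu/2$. For the second component, $\sum_Q\theta'_j(Q)^2\leq C2^{d(J-j)^+}b$. Since $m+1-\nu>d/2$, Minkowski's inequality gives $\sum_Q\Delta_Q(f_{\nu,\theta'})^2\leq Cbs^{2\nu}$. At most $Cb/M^2$ cubes can therefore have $\Delta_Q(f_{\nu,\theta'})>Ms^\nu/2$. $\square$

\section{Proof of Lemma \ref{lem:entropy}}

Let $\Pi'$ be induced by the uniform mixture of the $\Pi_{\nu'}$ over the $O(\ell)$ grid points $\nu'=\nu_-+k/\ell\leq\nu_+$, $k=0,1,\dots$. Fix $(\nu,g)\in\G_b$ and an exposure $\mu=\mu_i$. Rounding $\nu$ down to the grid preserves membership of $\G_b$, and multiplies $\Q_\nu(\mu)$ by at most $e^2$. In bounding the $\Pi'$-mass near $g$, we may thus suppose that $\nu$ is a grid point. Write $\Q=\Q_\nu(\mu)$.

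Put $t_{jk}=2^{-2j\nu}\mu(\operatorname{supp}\psi_{jk})$, and let $\I$ consist of the indices with $j\leq j_0$ or $t_{jk}\geq1$. Here $j_0$ is a constant, so large that every $f\in\B_\nu(\I,1/T)$ has $\|f\|_\infty\leq\eta_0/2$. Each support meets a bounded number of cubes of its own level, and conversely. So $\sum_k\min\{1,t_{jk}\}\leq Cq_{2^{-j}}$ whenever $2^{-j}$ is a scale. Since $\mu(S)\leq T$, all indices in $\I$ belong to such levels, and $\#\I\leq C\Q$.

The supports within one level have bounded overlap. Hence every $f\in\B_\nu(\I,1/T)$ satisfies
\[
\|f\|_{L^2(\mu)}\leq C+C\sum_{\text{scales }s}\sqrt{\ell q_s}+C\sum_{2^j>T}\sqrt{(j+1)T}\,2^{-j\nu}\leq C\ell\sqrt\Q .
\]
Write $g=f_{\nu,\theta}+f_{\nu,\theta'}$ as in the definition of $\G_b$, and put $h=f_{\nu,\theta1_\I}+f_{\nu,\theta'}$. Then $g-h\in\B_\nu(\I,1/T)$ and $\|h\|_\nu^2\leq C(\ell\Q+b)$. By \eqref{eq:box}, the functions $g'$ with $\|g-g'\|_\infty\leq\eta_0$ and $\int(g-g')^2d\mu\leq C\ell^2\Q$ have $\Pi'$-mass at least $\exp\{-C(\ell\Q+b)\}$. By \eqref{eq:near},
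\[
\Big(\int e^{-3H_i^2(\lambda,\lambda')}d\Pi'\Big)^2\geq\exp\{-H_i^2/16-C(\ell^2\Q+b)\}.
\]
This holds for every exposure of mass at most $T$, and so for the realised one. Now \eqref{eq:num} with $\delta=e^{-b}$ gives
\[
\int_{\G_b}L_i\exp\big\{H_i^2/16-C\big(\ell^2\Q_\nu(\mu_i)+b\big)\big\}d\Pi\leq e^{2b}\quad\text{for all }i\leq n .
\]
The lemma follows, with a larger constant, from Markov's inequality. $\square$

\section{Proof of Lemma \ref{lem:small}}

Fix a class, use \eqref{eq:split}, and condition on $v$. Let $x$ lie in a cube $Q$ of the class. For small $c_1$, inequality \eqref{eq:L2} shows that $D(x)\leq c_1s^\nu$ confines $\xi_Q$ to two intervals of length $Cc_1$. The variables $Y_Q=\bar\mu(Q\cap\{D\leq c_1s^\nu\})$ are thus conditionally independent, lie in $[0,p]$, and have conditional means at most $Cc_1\bar\mu(Q)$.

Choose $c_1$ with $2Cc_1\leq2^{-d-2}$. By \eqref{eq:chernoff}, the sum of the $Y_Q$ over the class reaches $2^{-d-1}$ with probability at most $\exp(-2^{-d-2}/p)$. A union bound over the $2^d$ classes completes the proof. $\square$

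\section{Proof of Lemma \ref{lem:nodal}}

Put $u=g-\sigma g_0$ and $M=\ell^2$, and let $L\asymp e^{\sqrt\ell}$ be a power of two. Suppose that $s$ and $s/L$ are scales. We first show that, with probability at least $1-Ce^{-b}$,
\begin{equation}
N(s/L)\leq CML^{d-1}N(s)+CML^db.\label{eq:recursion}
\end{equation}

Fix a class of $\D_s$ and use \eqref{eq:split}, absorbing $-\sigma g_0$ into $v$. On each cube of the class $u=v+c_2s^\nu\xi_Q$, so $\Delta_Q(u)=\Delta_Q(v)$. Call $Q$ \emph{exceptional} if $\Delta_Q(u)>Ms^\nu$ or $|\xi_Q|>M$. With probability at least $1-2e^{-b}$ there are at most $Cb$ exceptional cubes. For the first condition this follows from Lemma \ref{lem:sieve}, because $\Delta_Q(g_0)\leq Cs^\alpha\leq Cs^\nu$. For the second it follows from \eqref{eq:chernoff}.

Let $Y_Q\in[0,L^d]$ be the number of subcubes of $Q$ counted by $N(s/L)$. Let $\mathcal A$ be the set of cubes in the class with
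\[
\Delta_Q(v)\leq Ms^\nu\qquad\text{and}\qquad\inf_Q|v|\leq2Ms^\nu .
\]
This set depends only on $v$. A non-exceptional cube outside $\mathcal A$ has $\inf_Q|u|>Ms^\nu\geq3M(s/L)^\nu$, so $Y_Q=0$. A non-exceptional cube in $\mathcal A$ is counted by $N(s)$, so $\#\mathcal A\leq N(s)+Cb$.

We now bound $\E[Y_Q\mid v]$ for $Q\in\mathcal A$. On $Q$ write $v/s^\nu=P+f$, where $P$ is a polynomial of degree at most $m$, $|f|\leq M$ and $s|\nabla f|\leq M$. Let $q$ be a subcube with centre $x_q$. Since $\nu\geq1$, the cube $q$ can be counted only if $-c_2\xi_Q-f(x_q)$ lies within $CM/L$ of the interval $P(q)$. Let $F(t)$ be the supremum of the density of $c_2\xi_Q$ over $[t-M,t+M]$, so that $\int F\leq CM$. The conditional probability that $q$ is counted is at most $CM/L+\int_{P(q)}F$. Summing over the $L^d$ subcubes gives
\[
\E[Y_Q\mid v]\leq CML^{d-1}+\int F(t)\,\#\{q:t\in P(q)\}\,dt .
\]
Within a unit cube, the $\delta$-neighbourhood of the zero set of a non-zero polynomial of degree at most $m$ has volume at most $C(m,d)\delta$ \citep{Wongkew}. So $\#\{q:t\in P(q)\}\leq CL^{d-1}$ unless $P\equiv t$, and $\E[Y_Q\mid v]\leq CML^{d-1}$.

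Given $v$, the $Y_Q$ are independent. By \eqref{eq:chernoff}, with probability at least $1-e^{-b}$,
\[
\sum_{Q\in\mathcal A}Y_Q\leq CML^{d-1}\#\mathcal A+L^db .
\]
Adding $L^d$ for each exceptional cube and summing over classes proves \eqref{eq:recursion}.

Suppose now that \eqref{eq:recursion} holds at all $O(\ell)$ scales. For $s\geq b^{-1/d}/L$, the trivial bound $N(s)\leq s^{-d}$ gives $N(s)s^{d-1}\leq Lb^{1/d}$. For $s\leq b^{-1/d}$, the recursion gives
\[
N(s/L)(s/L)^{d-1}\leq CM\big(N(s)s^{d-1}+Lb^{1/d}\big).
\]
Every scale below $b^{-1/d}/L$ is reached from one in $[b^{-1/d}/L,b^{-1/d}]$ by $O(\sqrt\ell)$ divisions by $L$. Hence $N(s)s^{d-1}\leq(CM)^{O(\sqrt\ell)}Lb^{1/d}\lessapprox b^{1/d}$. $\square$

\section{Proof of Lemma \ref{lem:freeze}}

Consider an NHPP with rate $f$, and let $F=\int f$. Let $R_f$ be the signed measure with mass $1-F$ on the empty pattern and density $f$ on one-point patterns. In total variation norm, the law of the process differs from $R_f$ by at most
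\[
|e^{-F}-1+F|+F(1-e^{-F})+F^2/2\leq2F^2 .
\]
The map $f\mapsto R_f$ is affine. So the $\tilde\Pi$-predictive law of $X_i$ and its true conditional law differ in norm by at most
\[
2\int|\hat\lambda_{i-1}-\lambda_0|\gamma_i+2w_i^2\int\big(\|\lambda\|_\infty^2+\|\lambda_0\|_\infty^2\big)\tilde\Pi(d\lambda\mid X_{1:i-1}).
\]
By the assumption on $\gamma_i$, the first term is at most $2w_i^2$ times the posterior mean of $\|\partial_1\lambda\|_\infty$.

The ratio $\tilde Z_i/\tilde Z_{i-1}$ is the density of the predictive law with respect to the true one. Hence $\E_{\lambda_0}[|\tilde Z_i-\tilde Z_{i-1}|\mid X_{1:i-1}]$ is at most $\tilde Z_{i-1}$ times the display. Taking expectations turns the posterior means into prior means, and gives $\E_{\lambda_0}|\tilde Z_i-\tilde Z_{i-1}|\leq2\Lambda w_i^2$. Summing over $i$ completes the proof. $\square$

\section{Proof of Lemma \ref{lem:change}}

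Put $\tilde\lambda=\min\{\lambda,T^{d+3}\}$, so that $H_i(\tilde\lambda,\lambda_0)\leq H_i(\lambda,\lambda_0)$. We first show that, with probability $1-O(1/T)$, we have $L_i(\lambda)\leq L_i(\tilde\lambda)$ on $\G_T\cap\{H_i^2\leq T\}$ for all $i$. For the sigmoidal and quadratic links, $\tilde\lambda=\lambda$ on $\G_T$ by Lemma \ref{lem:sieve}.

For the exponential link, partition $S$ into $T^d$ cubes of side $1/T$. Since $\mu_j$ is determined by $X_{1:j-1}$, the expected number of events that fall in a given cube $Q$, during rounds $j$ with $\mu_j(Q)\leq T^{-d-1}$, is at most $CT^{-d-1}$. With probability $1-O(1/T)$, therefore, every event observed by any time $i$ lies in a cube with $\mu_i(Q)>T^{-d-1}$. On $\G_T$ the rate $\lambda$ varies by a bounded factor over each cube, and $H_i^2\leq T$ implies $\int\lambda\,d\mu_i\leq CT$. So $\lambda\leq CT^{d+2}$ at every observed event. Truncation thus leaves the product in the likelihood unchanged and can only increase the exponential factor.

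Now put $p=1+1/\ell$ and $t=\tilde\lambda/\lambda_0$. Then
\[
L_i(\tilde\lambda)^p=M_i(t^p)\exp\int(t^p-pt+p-1)\lambda_0\,d\mu_i .
\]
Where $t\leq4$, concavity of $t^{p-1}$ gives $t^p-pt+p-1\leq(t-1)^2$. Where $4<t\leq CT^{d+3}$, we have $t^p\leq Ct$. In both cases $t^p-pt+p-1\leq C(\sqrt t-1)^2$. Thus $L_i(\lambda)^p\leq M_i(t^p)e^{CR}$ on $A$.

By Ville's inequality, $\int M_i(t^p)\,d\Pi\leq T$ for all $i$, with probability at least $1-1/T$. This event does not involve $A$ or $R$. On it, H\"older's inequality gives $Z_i(A)\leq(Te^{CR})^{1/p}\Pi(A)^{1-1/p}$, and $1-1/p=1/(1+\ell)$. $\square$

\end{document}
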